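\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}[lemma]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RSet}{\mathtt{R}}
\newcommand{\OPT}{\mathit{OPT}}

\title{Maximizing Submodular and Linear Sums by Looking One Step Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
We give a short proof of Feldman's theorem on maximizing a monotone submodular function plus a linear function over a solvable polytope. The original proof discretizes a continuous process, and has to control how the gradient of the multilinear extension drifts during a step. We keep Feldman's weighting of the two functions, but sample the marginal values at a point that lies one step ahead of the current solution in every coordinate. Their expectations bound the gain of every possible step from below with no error term, so no estimate of the drift is needed. The complete proof, in the value oracle model, uses three nested random sets, a variance bound and a telescoping sum. The number of linear optimizations drops from $\Theta(n^2/\eps)$ to $\lceil n/\eps \rceil$.

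\medskip

\noindent \textbf{Keywords:} submodular maximization, continuous greedy, distorted objective
\end{abstract}

\section{Introduction}

Many algorithms for submodular maximization first optimize the multilinear extension of the objective over a polytope and then round the result. For a non-negative monotone objective, the continuous greedy algorithm~\cite{CCPV11} performs the first stage with a ratio of $1 - 1/e$, and polynomially many value queries cannot give a better ratio~\cite{NW78}.

More can be achieved when part of the objective is linear. For the sum of a non-negative monotone submodular function $g$ and a linear function $\ell$, Sviridenko et al.~\cite{SVW17} obtained the value $(1 - e^{-1}) \cdot g(\OPT) + \ell(\OPT)$, less a small additive error. Their algorithm begins by guessing $\ell(\OPT)$. Feldman~\cite{F18} removed the guess, together with the dependence of the error on $\ell$, by letting the weight of $g$ grow from $1/e$ to $1$ during the run of continuous greedy.

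Feldman's idea has a brief informal justification, which assumes continuous time and exact gradients. The proof for an actual algorithm is much longer, and occupies two appendices with seven lemmata. The main obstacle is that the gradient at the current point overestimates the gain of a step. For example, let $g(S) = \min\{|S|, 1\}$ on $n$ elements, and raise all coordinates from $0$ to $\delta$. The gradient predicts a gain of $\delta n$, whereas the true gain is $1 - (1 - \delta)^n$. For small $\delta$ the two differ by $\Theta(n^2\delta^2)$, and~\cite{F18} proves a general second order estimate to account for this difference.

\subsection{Our Result}

We prove the main theorem of~\cite{F18} with an algorithm for which this obstacle does not arise. A step from $y$ always ends at some point $y + \delta z$ with $z$ in the unit cube. Hence, before $z$ is chosen, we already know a point that dominates the entire step, namely the point obtained by adding $\delta$ to \emph{every} coordinate of $y$. We sample the marginal values there. By diminishing returns, their expectations can only underestimate the gain. They also remain large enough on $\OPT$, because the shift adds only $\delta n$ elements to the sampled set in expectation. The shifted point need not be feasible, since it is used only for sampling.

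The resulting proof does without three components of the proof in~\cite{F18}.
\begin{itemize}
	\item There is no bound on the drift of the partial derivatives and no second order estimate (Lemmata~B.1 and~A.4 there). In fact, we never differentiate. Both the gain of a step and the comparison with $\OPT$ come from one chain of three random sets. This is the main simplification.
	\item There is no exponential tail bound and no union bound (Lemmata~A.2 and~A.3 there). We do not need all the estimates to be accurate. Only their average error matters, and one application of Markov's inequality controls it.
	\item There is no geometric series to sum and compare with $1 - 1/e$ (Lemma~A.8 there). The ratio comes from the initial value of the potential, through the inequality $(1 - 1/k)^k \leq 1/e$.
\end{itemize}

Several ingredients are borrowed. The time dependent weight, and the potential built from it, are due to Feldman~\cite{F18}, and the form $(1 - 1/k)^{k - i}$ of the weight is that of Harshaw et al.~\cite{HFWK19}. Evaluating the gradient at an upper bound on the next iterate is an idea of Ene et al.~\cite{ENV19}, whose parallel algorithms for matroid and packing constraints combine multiplicative updates with the gradient at $(1 + \eps)x$. Bounding gradient noise in mean square is common in stochastic versions of continuous greedy (see, e.g.,~\cite{MHK18}). Our contribution is to notice that a uniform additive shift makes the idea of~\cite{ENV19} available over every solvable polytope, and that it replaces the discretization analysis of~\cite{F18}.

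\subsection{Additional Related Work}

The other short arguments that we know in this area either treat a narrower problem or use stronger tools. Harshaw et al.~\cite{HFWK19} analyze a discrete distorted greedy algorithm, which requires a cardinality constraint and a non-positive $\ell$. Mitra et al.~\cite{MFK21} replace $\ell$ with a concave function, but assume gradient oracles and a smoothness bound. Buchbinder et al.~\cite{BNW25} recover the curvature guarantees of~\cite{SVW17,F18} without continuous greedy. Their method guesses a target value and runs a cutting plane algorithm with a separation oracle. Ganz Rozenman et al.~\cite{GKSS26} avoid discretization by means of a Poisson process, which relies on base exchanges in a matroid. Sums in which $g$ is not monotone are studied in~\cite{BF22,LYG21,Q22}.

\section{Preliminaries}

Let $\cN$ be a ground set of $n$ elements. We write $S + u$ for $S \cup \{u\}$, $S - u$ for $S \setminus \{u\}$, and $\one_S$ for the characteristic vector of $S$. The marginal values of a function $g\colon 2^\cN \to \bR$ are $g(u \mid S) \triangleq g(S + u) - g(S)$. The function is \emph{monotone} if they are all non-negative, and \emph{submodular} if $g(u \mid A) \geq g(u \mid B)$ whenever $A \subseteq B \subseteq \cN - u$. For a submodular $g$ and sets $A \subseteq B$, inserting the elements of $B \setminus A$ into $A$ one at a time gives the classical bounds~\cite{NWF78}
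\begin{equation} \label{eq:basic}
	\sum_{u \in B \setminus A} g(u \mid B - u)
	\;\leq\;
	g(B) - g(A)
	\;\leq\;
	\sum_{u \in B \setminus A} g(u \mid A)
	\enspace.
\end{equation}
For $x \in [0, 1]^\cN$, the random set $\RSet(x)$ includes each element $u$ independently with probability $x_u$. The \emph{multilinear extension} of $g$ is $G(x) \triangleq \bE[g(\RSet(x))]$.

The input to our problem has three parts. The first is a non-negative monotone submodular function $g$, given by a value oracle. The second is a vector $\ell \in \bR^\cN$ with entries of either sign, for which we write $\ell(x) \triangleq \ell \cdot x$ and $\ell(S) \triangleq \ell \cdot \one_S$. The third is a polytope $P \subseteq [0, 1]^\cN$ that is \emph{solvable}, meaning that linear functions can be maximized over it in polynomial time. Let $\OPT$ maximize $g(S) + \ell(S)$ among the sets $S$ with $\one_S \in P$, and let $m \triangleq \max_{u \in \cN} g(u \mid \varnothing)$. Every marginal value of $g$ lies in $[0, m]$.

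\begin{theorem} \label{thm:main}
Given $\eps \in (0, 1)$, one can find in time polynomial in the input size and $1/\eps$ a random vector $x \in P$ that satisfies, with probability at least $1 - 1/n$,
\[
	G(x) + \ell(x) \geq (1 - e^{-1}) \cdot g(\OPT) + \ell(\OPT) - 2\eps m \enspace.
\]
The algorithm performs $\lceil n/\eps \rceil$ linear optimizations over $P$ and $O(n^5\eps^{-3})$ value queries.
\end{theorem}

This is Theorem~1 of~\cite{F18} with explicit constants. The proof there gives an error of $4\eps m$ with probability at least $1 - 2/n$, using $\Theta(n^2/\eps)$ linear optimizations and $\Theta(n^5 \eps^{-3} \log(n/\eps))$ value queries. As in~\cite{F18}, nothing is guessed, $P$ need not be down-closed or contain the origin, and $g(\varnothing)$ may be positive.

\section{Algorithm}

We prove Theorem~\ref{thm:main} using Algorithm~\ref{alg:main}. Apart from the choice of parameters, it differs from the discrete algorithm of~\cite{F18} in the term $\delta\one_\cN$ on Line~\ref{line:sample}.

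\begin{algorithm}[h]
\caption{\textsf{Look-Ahead Distorted Greedy}($g, \ell, P, \eps$)} \label{alg:main}
\DontPrintSemicolon
Set $k \gets \lceil n/\eps \rceil$, $\delta \gets 1/k$, $r \gets \lceil n^3/\eps^2 \rceil$ and $y(0) \gets \one_\varnothing$.\;
Set $a_i \gets (1 - \delta)^{k - i}$ for $0 \leq i \leq k$.\;
\For{$i = 1$ \KwTo $k$}
{
	Draw independent samples $C_1, \dotsc, C_r$ of $\RSet(y(i - 1) + \delta\one_\cN)$.\label{line:sample}\;
	Set $w_u(i) \gets \frac{1}{r}\sum_{j = 1}^r g(u \mid C_j - u)$ for all $u \in \cN$.\;
	Choose $z(i) \in \arg\max_{z \in P} \; z \cdot (a_i w(i) + \ell)$.\;
	Set $y(i) \gets y(i - 1) + \delta z(i)$.\;
}
\Return{$y(k)$}.
\end{algorithm}

The algorithm makes $k$ linear optimizations and at most $2nrk = O(n^5\eps^{-3})$ value queries, so it has the stated complexity. We first check that it is well defined and that its output is feasible.

\begin{observation} \label{obs:feasible}
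$y(i - 1) \in [0, 1 - \delta]^\cN$ for every $1 \leq i \leq k$, and $y(k) \in P$.
\end{observation}
\begin{proof}
Each iteration adds between $0$ and $\delta$ to each coordinate, and $(k - 1)\delta = 1 - \delta$. The output is the average of the points $z(1), \dotsc, z(k)$ of the convex set $P$.
\end{proof}

For $y \in [0, 1 - \delta]^\cN$, define the vector $d(y)$ of look-ahead marginals by
\[
	d_u(y) \triangleq \bE[g(u \mid \RSet(y + \delta\one_\cN) - u)] \enspace.
\]
The next lemma is the heart of the proof. It says that $d(y)$ never overestimates the gain of a step, and yet gives $\OPT$ almost enough weight to cover the gap $g(\OPT) - G(y)$.

\begin{lemma} \label{lem:look_ahead}
For all $y \in [0, 1 - \delta]^\cN$ and $z \in [0, 1]^\cN$,
\begin{align}
	G(y + \delta z) - G(y) &\geq \delta z \cdot d(y) \enspace, \label{eq:gain}\\
	\one_{\OPT} \cdot d(y) &\geq g(\OPT) - G(y) - \eps m \enspace. \label{eq:opt}
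\end{align}
\end{lemma}
\begin{proof}
Give each element $u$ an independent uniform threshold $\theta_u \in [0, 1)$, and let
\[
	A = \{u : \theta_u < y_u\}, \qquad
	B = \{u : \theta_u < y_u + \delta z_u\}, \qquad
	C = \{u : \theta_u < y_u + \delta\} \enspace.
\]
Then $A \subseteq B \subseteq C$, and these sets are distributed as $\RSet(y)$, $\RSet(y + \delta z)$ and $\RSet(y + \delta\one_\cN)$, respectively. The lower bound in~\eqref{eq:basic} and submodularity give
\[
	g(B) - g(A) \geq \sum_{u \in B \setminus A} g(u \mid C - u) \enspace.
\]
The event $u \in B \setminus A$ has probability $\delta z_u$ and depends only on $\theta_u$, while $C - u$ depends only on the other thresholds. Taking expectations therefore proves~\eqref{eq:gain}.

Next, monotonicity and two uses of the upper bound in~\eqref{eq:basic} give
\begin{align*}
	g(\OPT)
	\leq
	g(C \cup \OPT)
	&\leq
	g(C) + \sum_{u \in \OPT \setminus C} g(u \mid C)\\
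	&\leq
	g(A) + m \cdot |C \setminus A| + \sum_{u \in \OPT} g(u \mid C - u)
	\enspace.
\end{align*}
Since $\bE[|C \setminus A|] = \delta n \leq \eps$, taking expectations proves~\eqref{eq:opt}.
\end{proof}

The algorithm uses the estimate $w(i)$ in place of $d(y(i - 1))$. We denote the error of this estimate by $\xi(i) \triangleq w(i) - d(y(i - 1))$, and the average error of the run by $\eta \triangleq \frac{1}{k}\sum_{i = 1}^k \|\xi(i)\|_1$.

\begin{lemma} \label{lem:sampling}
$\Pr[\eta > \eps m] \leq 1/n$.
\end{lemma}
\begin{proof}
Conditioned on $y(i - 1)$, the value $w_u(i)$ is an average of $r$ independent random variables in $[0, m]$, each with mean $d_u(y(i - 1))$. Thus, $\bE[\xi_u(i)^2] \leq m^2/r$. By the Cauchy--Schwarz inequality,
\[
	\bE[\eta^2]
	\leq
	\frac{n}{k} \sum_{i = 1}^k \sum_{u \in \cN} \bE[\xi_u(i)^2]
	\leq
	\frac{n^2m^2}{r}
	\leq
	\frac{(\eps m)^2}{n}
	\enspace.
\]
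Now apply Markov's inequality to $\eta^2$. (If $m = 0$, then $\eta = 0$ always.)
\end{proof}

It remains to add up the gains of the $k$ steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix any outcome of the sampling, and consider the potential
\[
	\Phi(i) \triangleq a_i \cdot [G(y(i)) - g(\OPT)] + \ell(y(i)) \enspace.
\]
For an iteration $1 \leq i \leq k$, abbreviate $y = y(i - 1)$, $z = z(i)$, $d = d(y)$ and $\Delta = g(\OPT) - G(y)$. We have
\begin{equation} \label{eq:choice}
	(z - \one_{\OPT}) \cdot (a_i d + \ell)
	=
	(z - \one_{\OPT}) \cdot (a_i w(i) + \ell) - a_i (z - \one_{\OPT}) \cdot \xi(i)
	\geq
	-\|\xi(i)\|_1
	\enspace.
\end{equation}
Indeed, the first term of the middle expression is non-negative by the choice of $z$, as $\one_{\OPT} \in P$. In the second term, $a_i \in [0, 1]$ and all coordinates of $z - \one_{\OPT}$ lie in $[-1, 1]$. Using $a_i - a_{i - 1} = \delta a_i$, we now get
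\begin{align*}
	\frac{\Phi(i) - \Phi(i - 1)}{\delta}
	&=
	a_i \cdot \frac{G(y + \delta z) - G(y)}{\delta} + \ell(z) - a_i\Delta\\
	&\geq
	z \cdot (a_i d + \ell) - a_i\Delta
	&& \text{by~\eqref{eq:gain}}\\
	&\geq
	\one_{\OPT} \cdot (a_i d + \ell) - a_i\Delta - \|\xi(i)\|_1
	&& \text{by~\eqref{eq:choice}}\\
	&\geq
	\ell(\OPT) - \eps m - \|\xi(i)\|_1
	&& \text{by~\eqref{eq:opt} and $a_i \leq 1$.}
\end{align*}
Averaging over the $k = 1/\delta$ iterations yields $\Phi(k) - \Phi(0) \geq \ell(\OPT) - \eps m - \eta$. At the two ends of the run,
\begin{align*}
	\Phi(k) &= G(y(k)) + \ell(y(k)) - g(\OPT) \enspace,\\
	\Phi(0) &= (1 - 1/k)^k \cdot [g(\varnothing) - g(\OPT)] \geq -e^{-1} \cdot g(\OPT) \enspace,
\end{align*}
where the inequality uses the non-negativity of $g$. Every run of the algorithm therefore satisfies
\[
	G(y(k)) + \ell(y(k)) \geq (1 - e^{-1}) \cdot g(\OPT) + \ell(\OPT) - \eps m - \eta \enspace.
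\]
Finally, $y(k) \in P$ by Observation~\ref{obs:feasible}, and $\eta \leq \eps m$ with probability at least $1 - 1/n$ by Lemma~\ref{lem:sampling}.
\end{proof}

\end{document}
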